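\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\Hr}{\mathbb H_r}
\newcommand{\Lt}{\tilde\Lambda}
\newcommand{\Lb}{\overline\Lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\sM}{\mathsf M}
\newcommand{\dist}{\operatorname{dist}}

\title{Near-Parametric and Minimax Contraction of the Two-Stage Posterior in Electrical Impedance Tomography, at Every Conductivity}
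\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-stage Bayesian methods for Electrical Impedance Tomography (EIT) perform a conjugate update for the Dirichlet-to-Neumann operator and then apply a deterministic reconstruction map. The Gaussian prior is fitted to the mean and covariance of the operators generated by log-Mat\'ern conductivities. Abhishek, Arya and Gupta proved posterior contraction under hypotheses relating this prior to the unknown truth. We remove those hypotheses. At noise level $\eps$, in any dimension $d\ge2$, their posterior contracts around the true operator at rate $\eps$ times a power of $\log(1/\eps)$, uniformly over measurable conductivities with fixed ellipticity bounds. If the prior variances are raised to any power $\theta\in(0,1)$, the rate becomes $\eps(\log(1/\eps))^{d-1}$ and credible balls have uniform frequentist coverage. We prove that this rate is minimax, even over an arbitrarily small $C^k$ neighbourhood of the constant conductivity.
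\end{abstract}

\section{Introduction}

Electrical Impedance Tomography seeks the conductivity $\sigma$ inside a body from currents and voltages on its surface. The data, encoded in the Dirichlet-to-Neumann (DtN) operator, depend non-linearly on $\sigma$, and over smoothness classes the inversion is only logarithmically stable \cite{Al,Ma}. Abraham and Nickl \cite{AN} analysed the Bayesian approach when this operator is observed in white noise of level $\eps$. For a truth in $H^\alpha$ with $\alpha>3+d$, they obtained the contraction rate $\eps^{\alpha/(\alpha+d)}$ for the operator and a logarithmic rate for the conductivity. Their posterior has no closed form, and each MCMC step requires solving the forward problem.

Koers, Szab\'o and van der Vaart \cite{KSV} proposed to avoid such costs by updating an auxiliary variable in a linear model and pushing its posterior forward. Abhishek, Arya and Gupta \cite{AAG} brought this method to EIT. Following \cite{CNS}, they take the mean and the covariance eigenpairs $(\lambda_j,\psi_j)$ of the DtN operator of a random \emph{training} conductivity, which in their implementation is log-Mat\'ern. Their prior is the Gaussian law with these moments, truncated at rank $R$. Their contraction theorem \cite[Theorem 3.7]{AAG} gives the rate $\omega(M_\eps\delta_{\eps,R})$ for $\sigma$, where $M_\eps\to\infty$ and
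\[
\delta_{\eps,R}=\eps\sqrt R+b_R .
\]
It assumes that the truncation error $b_R$ of the true operator tends to zero, and that the true coefficients $\alpha_{0j}$ satisfy
\begin{equation}\label{eq:A1}
\sum_{j\le R}\Big(\frac{\eps^2}{\lambda_j+\eps^2}\Big)^2\alpha_{0j}^2\le CR\eps^2 .\tag{A1}
\end{equation}
Two further assumptions, (A2) and (A3), require the reconstruction map to have modulus of continuity $\omega$ on a set of posterior probability tending to one.

However, (A1) and the decay of $b_R$ describe how the true operator sits in a basis learned from unrelated random conductivities. The truth may have jumps and need not resemble the training samples, while the $\lambda_j$ decay faster than any power of $j$. These conditions are not verified in \cite{AAG}, and the best possible size of $\delta_{\eps,R}$ is not determined there.

\paragraph{Contributions.} Write $L=\log(1/\eps)$.
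\begin{enumerate}
\item \textbf{Contraction at every conductivity.} We show that the largest deviation of any linear measurement, over all admissible conductivities, exceeds its standard deviation under the training law by at most a logarithmic factor (Theorem~\ref{thm:dom}). As a result, the unmodified prior of \cite{AAG} gives the rate $\eps L^{d-1+\kappa}$ for a constant $\kappa$, with no smoothness condition on the truth (Theorem~\ref{thm:main}). The factor $M_\eps$ becomes a constant. For least-squares reconstruction, none of (A1)--(A3) is needed.
\item \textbf{The optimal rate.} With variances $\lambda_j^\theta$, for any $\theta\in(0,1)$, the rate is $\eps L^{d-1}$. No procedure does better, however smooth the conductivity is assumed to be in the $C^k$ scale (Theorem~\ref{thm:lower}). The linear first stage therefore loses nothing in rate by ignoring the non-linear structure.
\item \textbf{Frequentist coverage.} Theorem 3.8 of \cite{AAG} transfers coverage from operators to conductivities, but does not bound that coverage. We prove uniform asymptotic coverage at the nominal level or above when $\theta<1$ (Theorem~\ref{thm:cred}).
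\end{enumerate}

The fact that $O(L^{2d-2})$ coordinates describe a DtN operator to accuracy $\eps$ goes back to Mandache \cite{Ma}. Sarieddine and Jimenez \cite{SJ} prove this on general domains. They also show that the linearization at $\sigma=1$ has only of order $L^d$ singular values above $\eps$, and their lower bounds use families of that dimension. For $d\ge3$, our lower bound therefore needs a different construction, based on multiple scattering. We do not improve the exponent in the logarithmic stability estimate. As in \cite[Theorem 3.7]{AAG}, we use the exact training covariance rather than a Monte Carlo estimate.

Section~\ref{sec:model} describes the model. Section~\ref{sec:method} treats the prior, the posterior and the credible regions. Section~\ref{sec:opt} proves optimality, and Section~\ref{sec:concl} concludes.

\section{The imaging inverse problem}\label{sec:model}

Let $D\subset\RR^d$, $d\ge2$, be a bounded connected domain with smooth boundary, and let $D_0\Subset D$ be a Lipschitz domain. For $m\in(0,1)$ put
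\[
\Sigma_m=\{\sigma\in L^\infty(D):\ m\le\sigma\le 1/m,\ \ \sigma=1\text{ on }D\setminus D_0\}.
\]
Let $\Lambda_\sigma$ be the DtN operator of $\nabla\cdot(\sigma\nabla u)=0$, and let $\Lt_\sigma=\Lambda_\sigma-\Lambda_1$ be the shifted operator. Fix $r\in\{0,1\}$. As in \cite{AN,AAG}, $\Hr$ is the real Hilbert space of Hilbert--Schmidt operators from $H^r(\partial D)/\RR$ to the mean-zero functions in $L^2(\partial D)$. We observe
\begin{equation}\label{eq:model}
Y=\Lt_{\sigma_0}+\eps W,
\end{equation}
where $W$ is Gaussian white noise indexed by $\Hr$. Constants $c,C>0$ may change from line to line, and $\eps$ is always sufficiently small.

We also need complex conductivities. Suppose that
\begin{equation}\label{eq:complex}
\operatorname{Re}\sigma\ge1/M,\qquad|\sigma|\le M,\qquad\sigma=1\text{ on }D\setminus D_0 .
\end{equation}
For a vector field $U\in L^2(D_0)$, let $w\in H^1_0(D)$ solve $\nabla\cdot(\sigma\nabla w)=-\nabla\cdot((\sigma-1)U)$, and set
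\[
\cB_\sigma(U,V)=\int_{D_0}(\sigma-1)(U+\nabla w)\cdot V .
\]
This form is symmetric. By the Lax--Milgram theorem it is holomorphic in $\sigma$. If $u_f$ denotes the harmonic extension of $f$, then
\begin{equation}\label{eq:form}
\langle\Lt_\sigma f,g\rangle=\cB_\sigma(\nabla u_f,\nabla u_g),\qquad
|\cB_\sigma(U,V)|\le6M^3\|U\|_{L^2(D_0)}\|V\|_{L^2(D_0)} .
\end{equation}
Let $\Gamma$ be the orthogonal projection of $L^2(D)^d$ onto $\nabla H_0^1(D)$. For $\|h\|_\infty<1$,
\begin{equation}\label{eq:neumann}
\cB_{1+h}(U,V)=\sum_{n\ge0}(-1)^n\int h(\Gamma h)^nU\cdot V .
\end{equation}
Off the diagonal, $\Gamma$ has the matrix kernel $H(x,y)=\nabla_x\nabla_yG(x,y)$, where $G$ is the Dirichlet Green function of $D$.

\section{Linear method for the nonlinear problem}\label{sec:method}

\subsection{Prior on the space of shifted DtN operators}

Let $\Theta$ be a centred Gaussian field with Mat\'ern covariance. Its smoothness $\nu>0$, length scale and positive variance are arbitrary. Let $\chi=\chi_0\mathbf 1_{D_0}$, where $\chi_0\in C^\infty(\RR^d)$ satisfies $\chi_0\ge c\dist(\cdot,\partial D_0)^{a_0}$ on $D_0$ for some $a_0\ge0$. The choice $\chi_0=1$ is allowed. The training conductivity is $e^{\chi\Theta}$.

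We use two facts about $\Theta$. First, by \cite[Theorem 2.3 and Section 3]{BCM}, on $D$ we may write $\Theta=\sum_{k\ge1}\xi_k\phi_k$. Here the $\xi_k$ are independent standard normal variables, and the $\phi_k$ are multiples of the trigonometric basis of a larger torus, with amplitude at most $C(1+|n|)^{-\nu-d/2}$ at frequency $n$. We order them by $|n|$. A Gaussian trigonometric polynomial of degree $2^i$ and pointwise variance $O(2^{-2i\nu})$ has expected supremum $O(\sqrt{i+1}\,2^{-i\nu})$. Summing over dyadic blocks gives, for some $a\in(0,1)$,
\begin{equation}\label{eq:tails}
\EE\|t_K\|_\infty\le CK^{-a},\qquad t_K=\sum_{k\ge K}\xi_k\phi_k .
\end{equation}
Second, the reproducing kernel Hilbert space $\mathcal H=\{\sum h_k\phi_k:(h_k)\in\ell^2\}$, with the quotient norm, consists of the restrictions of functions in $H^{\nu+d/2}(\RR^d)$, with equivalent norms.

Let $\Lb$ and $\cC$ be the mean and covariance operator of $\Lt_{e^{\chi\Theta}}$ in $\Hr$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the positive eigenvalues of $\cC$, with orthonormal eigenvectors $\psi_j$. The next lemma follows the argument of \cite[Section 3.1]{SJ}.

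\begin{lemma}\label{lem:decay}
The mean and covariance exist, and $\lambda_j\le C\exp(-cj^{1/(2d-2)})$.
\end{lemma}

\begin{proof}
Cover $\overline{D_0}$ by finitely many balls whose doubles are compactly contained in $D$. On each ball, truncate the expansion of $u_f$ in harmonic polynomials at degree $n$. This approximates the map $f\mapsto\nabla u_f|_{D_0}$ on $H^r(\partial D)/\RR$ to within $C2^{-n}$ by an operator of rank at most $Cn^{d-1}$. Its singular values therefore satisfy $s_j^{(r)}\le C\exp(-cj^{1/(d-1)})$.

In the corresponding singular bases, \eqref{eq:form} bounds the $(j,k)$ entry of $\Lt_\sigma$ by $6M^3s_j^{(r)}s_k^{(0)}$. For the training conductivity we may take $M=e^{\|\chi\Theta\|_\infty}$, which has all moments by Fernique's theorem. Let $P$ be the projection onto the entries with $j,k\le\sqrt R$. It has rank at most $R$, so
\[
\sum_{j>R}\lambda_j\le\EE\|(I-P)\Lt_{e^{\chi\Theta}}\|_{\Hr}^2\le C\exp(-cR^{1/(2d-2)}).\qedhere
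\]
\end{proof}

The same entry bound shows that $\sigma\mapsto\Lt_\sigma$ is holomorphic from $L^\infty(D_0)$ into the complexification of $\Hr$, wherever $\operatorname{Re}\sigma$ is bounded below by a positive constant.

The following lemma turns smallness on average into smallness at a prescribed smooth conductivity. Rescaling $\Theta$ by a constant produces a singular law. We instead rescale each frequency along an analytic family, in the manner of complex interpolation.

\begin{lemma}\label{lem:gauss}
There are $M_0,C>0$ and $\vartheta\in(0,1)$ with the following property. Let $f$ be holomorphic on $\{\zeta\in L^\infty(D_0;\mathbb C):\|\operatorname{Im}\zeta\|_\infty<1\}$. Suppose that $|f(\zeta)|\le\mathsf A$ when $\|\zeta\|_\infty\le M_0$, and that $\EE|f(\chi\Theta)|^2\le v^2$. Then
\[
|f(\chi h)|\le Cv^\vartheta\mathsf A^{1-\vartheta}\qquad\text{for all real $h$ with }\|h\|_{\mathcal H}\le1 .
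\]
\end{lemma}

\begin{proof}
We may assume $v\le\mathsf A$. Write $h=\sum h_k\phi_k$ with $\sum h_k^2\le1$, and put $c_k(z)=1-(k+1)^{-z}$. Define
\[
\Theta_z=\sum_{k\ge1}\big(k^{-z}-(k+1)^{-z}\big)t_k .
\]
Then $\Theta_0=0$, and summation by parts gives $\Theta_z=\sum c_k(z)\xi_k\phi_k$ for $z\in[1,2]$.

On $\{|z|<4,\ \operatorname{Re}z>-a/2\}$ the series is dominated by $Z=C\sum k^{a/2-1}\|t_k\|_\infty$, and $\EE Z<\infty$ by \eqref{eq:tails}. The event $E=\{Z\le2\EE Z\}$ has probability at least $1/2$. On $E$, the map $z\mapsto\Theta_z$ is holomorphic, uniformly bounded, and real for real $z$. By Cauchy's estimate there are a non-random open rectangle $\mathcal O\supset[0,2]$ and a constant $M_0$ such that, on $E$ and for $z\in\mathcal O$,
\[
\|\operatorname{Im}\chi(\Theta_z+h)\|_\infty<1,\qquad\|\chi(\Theta_z+h)\|_\infty\le M_0 .
\]

For $z\in[1,2]$, the law of $(c_k\xi_k+h_k)_k$ has a density with respect to the law of $(\xi_k)_k$. The squared $L^2$ norm of this density is
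\[
\prod_k\big(1-(1-c_k^2)^2\big)^{-1/2}\exp\Big(\frac{h_k^2}{2-c_k^2}\Big)\le C,
\]
because $0\le1-c_k^2\le\min\{3/4,\,2/(k+1)\}$. By Cauchy--Schwarz, $g(z)=f(\chi(\Theta_z+h))$ satisfies $\EE|g(z)|\le Cv$ for $z\in[1,2]$.

Hence $\int_1^2|g|\le Cv$ for some sample point in $E$. For this sample point, $g$ is holomorphic and bounded by $\mathsf A$ on $\mathcal O$. Thus $|g'|\le C\mathsf A$ on $[1,2]$, and so $|g|\le C(v\mathsf A)^{1/2}$ there. The two-constants theorem in $\mathcal O\setminus[1,2]$ now bounds $g(0)=f(\chi h)$.
\end{proof}

\begin{theorem}[The training covariance controls every conductivity]\label{thm:dom}
There is $\kappa<\infty$, and for each $m$ a constant $C$, such that for every unit vector $T\in\Hr$,
\[
\sup_{\sigma\in\Sigma_m}|\langle T,\Lt_\sigma-\Lb\rangle_{\Hr}|\le Cv\log^\kappa(e+1/v),\qquad v=\langle\cC T,T\rangle_{\Hr}^{1/2}.
\]
The right side is read as $0$ when $v=0$. In particular, every $\sigma_0\in\Sigma_m$ satisfies
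\begin{equation}\label{eq:coef}
\Lt_{\sigma_0}-\Lb=\sum_j\alpha_{0j}\psi_j,\qquad\alpha_{0j}^2\le C\lambda_j\log^{2\kappa}(e+1/\lambda_j).
\end{equation}
\end{theorem}

\begin{proof}
Let $(T_{jk})$ be the matrix of $T$ in orthonormal bases $(f_j)$ and $(g_k)$. Let $K(x,y)$ be the symmetrization of $\sum T_{jk}u_{f_j}(x)u_{g_k}(y)$, and put $F=\nabla_x\nabla_yK$. By interior estimates and Cauchy--Schwarz, the matrix $F$ is harmonic in $D\times D$ and locally bounded, uniformly in $T$. Also $F(y,x)=F(x,y)^{\mathsf T}$.

Let $\varphi$ be a radial mollifier of radius $t<\dist(D_0,\partial D)$, and let $\mathbf e_a$ be the coordinate vectors. The mean value property, \eqref{eq:form} and the symmetry of $\cB_\sigma$ give
\begin{equation}\label{eq:rep}
\langle T,\Lt_\sigma\rangle_{\Hr}=\sum_{a,b}\iint F_{ab}(z,z')\,\cB_\sigma\big(\varphi(\cdot-z)\mathbf e_a,\ \varphi(\cdot-z')\mathbf e_b\big)\,dz\,dz' .
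\end{equation}
Put $A=\sup_{D_0\times D_0}|F|$. If $A=0$, then $F=0$ by analyticity, and the claim follows from \eqref{eq:rep}. Otherwise put $N=\log(C_1/A)$, with $C_1$ fixed so that $N\ge2$ for all $T$. We compare both sides of the claimed inequality with $A$.

\emph{Step 1: an upper bound in terms of $A$.}
Since $D_0$ is Lipschitz, each $p\in\overline{D_0}\times\overline{D_0}$ belongs to a closed convex set $\mathcal V_p\subset\overline{D_0}\times\overline{D_0}$ that has small fixed diameter and contains a ball of fixed radius. On a fixed neighbourhood of $\mathcal V_p$, the Taylor polynomial of $F$ at $p$ of degree $\lceil CN\rceil$ differs from $F$ by at most $A$. This polynomial is bounded by $2A$ on $\mathcal V_p$. Apply Chebyshev's extremal inequality along rays from the centre of the inner ball. It bounds the polynomial by $CA$ on the dilate of $\mathcal V_p$ by the factor $1+N^{-2}$.

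Consequently $|F|\le CA$ within distance $4t$ of $D_0\times D_0$, where $t=cN^{-2}$. Interior estimates give $|\nabla F|\le CN^2A$ on $\overline{D_0}\times\overline{D_0}$. Since $\|\varphi\|_{L^2}^2\le CN^{2d}$ for this $t$, \eqref{eq:rep} yields
\begin{equation}\label{eq:apriori}
|\langle T,\Lt_\sigma\rangle_{\Hr}|\le CM^3N^{2d}A\qquad\text{whenever \eqref{eq:complex} holds.}
\end{equation}
Taking expectations gives $|\langle T,\Lb\rangle_{\Hr}|\le CN^{2d}A$.

Apply Lemma~\ref{lem:gauss} to $f(\zeta)=\langle T,\Lt_{e^\zeta}-\Lb\rangle_{\Hr}$, once at $h$ and once at $0$. Since $\Lt_1=0$, we obtain
\begin{equation}\label{eq:smooth}
|\langle T,\Lt_{e^{\chi h}}\rangle_{\Hr}|\le N^Cv^\vartheta A^{1-\vartheta}\qquad\text{for }\|h\|_{\mathcal H}\le1 .
\end{equation}

\emph{Step 2: a good pair of points.}
We claim that there are $x,y\in D_0$ with
\begin{equation}\label{eq:pair}
|F(x,y)|\ge A/2,\qquad|H(x,y)|\ge N^{-C},\qquad
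|x-y|,\ \dist(\{x,y\},\partial D_0)\ge cN^{-2}.
\end{equation}
Let $p$ maximize $|F|$ on $\overline{D_0}\times\overline{D_0}$. By the gradient bound, $\mathcal V_p$ contains a ball of radius $cN^{-2}$ on which $|F|\ge A/2$. Inside it, choose a ball of comparable radius on which the distance conditions hold.

The singularity of $G$ gives $|H|\ge1$ near the diagonal. Off the diagonal, $H$ is harmonic on a connected set and is not identically zero. So on a compact set away from the diagonal, there are $n_1$ and $c$ such that at each point some derivative of $H$ of order at most $n_1$ has size at least $c$. By interior estimates, $\sup|H|\ge c\varrho^{n_1}$ on every small ball of radius $\varrho$ centred in that set. This proves \eqref{eq:pair}.

\emph{Step 3: two small inclusions.}
Let $\beta,\beta'$ be real smooth functions, compactly supported in the unit ball and bounded by $1/2$. For $\rho$ much smaller than $N^{-2}$, put $h_1=\beta((\cdot-x)/\rho)$ and $h_2=\beta'((\cdot-y)/\rho)$. Define
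\[
g(s_1,s_2)=\langle T,\Lt_{1+s_1h_1+s_2h_2}\rangle_{\Hr},
\]
and let $g_{22}$ be the Taylor coefficient of $s_1^2s_2^2$. In \eqref{eq:neumann}, this coefficient comes from the six orderings of $h_1,h_1,h_2,h_2$.

Between the two inclusions, $\Gamma$ has norm at most $N^C\rho^d$. Four orderings pass between the inclusions at least twice. They contribute $O(N^C\rho^{3d})\|U\|_\infty\|V\|_\infty$ to the coefficient of $\cB(U,V)$. The other two contribute
\[
-\iint(h_1\Gamma h_1V)(z)\cdot H(z,z')\,(h_2\Gamma h_2U)(z')\,dz\,dz'
\]
and the same expression with $U$ and $V$ interchanged.

On $D_0\times D_0$, the operator $\Gamma$ differs by a smooth kernel from the Fourier multiplier $\xi\xi^{\mathsf T}/|\xi|^2$. Hence
\[
\int h_1\Gamma h_1V=\rho^dP_\beta V(x)+O(\rho^{d+1})\|V\|_{C^1},\qquad
P_\beta=(2\pi)^{-d}\int|\hat\beta(\xi)|^2\frac{\xi\xi^{\mathsf T}}{|\xi|^2}\,d\xi .
\]
(Up to sign, $P_\beta$ is the familiar second-order term of a polarization tensor; compare \cite{AK,Ta}.) We also have $\|h_1\Gamma h_1V\|_{L^1}\le C\rho^d\|V\|_\infty$, the same estimates for $h_2$, and $|H(z,z')-H(x,y)|\le N^C\rho$.

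The fields in \eqref{eq:rep} have $C^1$ norm at most $N^C$. Inserting these expansions and using the mean value property again, we get
\begin{equation}\label{eq:g22}
g_{22}=-2\rho^{2d}\,F(x,y):\big(P_\beta H(x,y)P_{\beta'}\big)+O(N^C\rho^{2d+1}A),
\end{equation}
with $C$ independent of $\rho$.

The matrices $P_\beta$ span the symmetric matrices. Indeed, for $\beta=\beta_0\cos(n\,\omega\cdot z)$ and $n\to\infty$, they tend to a positive multiple of $\omega\omega^{\mathsf T}$. Fix a finite spanning family. For non-zero matrices $F$ and $H$, the polynomial
\[
F:\big(\omega\omega^{\mathsf T}H\omega'\omega'^{\mathsf T}\big)=(\omega\cdot F\omega')(\omega\cdot H\omega')
\]
is not identically zero. By compactness, some $\beta,\beta'$ in the family satisfy $|F:(P_\beta HP_{\beta'})|\ge c|F||H|$. Choose $\rho=N^{-C_2}$ with $C_2$ large. Then \eqref{eq:pair} and \eqref{eq:g22} give
\begin{equation}\label{eq:glow}
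|g_{22}|\ge N^{-C}A .
\end{equation}

\emph{Step 4: absorption.}
On the inclusions we have $\chi_0\ge N^{-C}$. So for real $|s_1|,|s_2|\le\varrho:=N^{-C_3}$, with $C_3$ large, the function $\chi_0^{-1}\log(1+s_1h_1+s_2h_2)$ lies in the unit ball of $\mathcal H$. Thus \eqref{eq:smooth} bounds $g$ on this real square. On the complex bidisc of radius $2\varrho$, \eqref{eq:apriori} gives $|g|\le N^CA$. The two-constants theorem in each variable, followed by Cauchy's estimate, yields
\[
|g_{22}|\le N^Cv^{\vartheta'}A^{1-\vartheta'}
\]
with a fixed $\vartheta'>0$. Comparing with \eqref{eq:glow} and cancelling $A^{1-\vartheta'}$, we find
\[
A\le N^Cv .
\]
In particular $v>0$. By Step 1, the supremum in the theorem is at most $CN^{2d}A$. If $A>v$, then $N\le\log(C_1/v)$, and the last display finishes the proof. If $A\le v$, then directly $A\log^{2d}(C_1/A)\le Cv\log^{2d}(e+1/v)$.

Finally, \eqref{eq:coef} follows by taking $T\in\ker\cC$ and $T=\psi_j$.
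\end{proof}

\subsection{Posterior evaluation}

Fix $\theta\in(0,1]$ and $R\in\mathbb N\cup\{\infty\}$. We use the prior
\begin{equation}\label{eq:prior}
\Lambda=\Lb+\sum_{j\le R}\alpha_j\psi_j,\qquad\alpha_j\sim N(0,\lambda_j^\theta)\ \text{ independent}.
\end{equation}
The case $\theta=1$ is the prior of \cite{AAG}. For $R=\infty$ the prior does not depend on $\eps$. With $Y_j=\langle Y-\Lb,\psi_j\rangle_{\Hr}$, the posterior $\Pi_\Lambda(\cdot\mid Y)$ has independent coordinates
\begin{equation}\label{eq:post}
\alpha_j\mid Y\sim N(w_jY_j,\ \eps^2w_j),\qquad w_j=\frac{\lambda_j^\theta}{\lambda_j^\theta+\eps^2}.
\end{equation}

For the second stage, fix a non-empty class $\Sigma\subset\Sigma_m$ and a loss $\|\cdot\|$, either the $L^2(D)$ or the $L^\infty(D)$ norm. Put
\[
\omega_\Sigma(t)=\sup\{\|\sigma-\sigma'\|:\ \sigma,\sigma'\in\Sigma,\ \|\Lt_\sigma-\Lt_{\sigma'}\|_{\Hr}\le t\},\qquad
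d_\Sigma(\Lambda)=\inf_{\sigma\in\Sigma}\|\Lt_\sigma-\Lambda\|_{\Hr}.
\]
A \emph{least-squares reconstruction} is a Borel map $\cR:\Hr\to\Sigma$ such that
\begin{equation}\label{eq:LS}
\|\Lt_{\cR(\Lambda)}-\Lambda\|_{\Hr}\le d_\Sigma(\Lambda)+\eps .
\end{equation}
One always exists: choose a sequence in $\Sigma$ whose operators are dense in $\{\Lt_\sigma:\sigma\in\Sigma\}$, and take the first term that satisfies \eqref{eq:LS}. The pushforward posterior is $\Pi_\sigma(\cdot\mid Y)=\cR_\#\Pi_\Lambda(\cdot\mid Y)$.

\begin{theorem}[Posterior contraction for EIT]\label{thm:main}
With $\kappa$ as in Theorem~\ref{thm:dom}, let
\[
\delta_\eps=\begin{cases}\eps L^{d-1},&0<\theta<1,\\ \eps L^{d-1+\kappa},&\theta=1.\end{cases}
\]
There are constants $C_0,C$ such that, for every $R\ge C_0L^{2d-2}$, including $R=\infty$,
\begin{equation}\label{eq:main1}
\sup_{\sigma_0\in\Sigma_m}\EE_{\sigma_0}\Pi_\Lambda\big(\|\Lambda-\Lt_{\sigma_0}\|_{\Hr}>C\delta_\eps\mid Y\big)\le e^{-L^{2d-2}} .
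\end{equation}
Moreover, for every $\Sigma\subset\Sigma_m$ and every least-squares reconstruction,
\begin{equation}\label{eq:main2}
\sup_{\sigma_0\in\Sigma}\EE_{\sigma_0}\Pi_\sigma\big(\|\Lt_\sigma-\Lt_{\sigma_0}\|_{\Hr}>C\delta_\eps\ \text{ or }\ \|\sigma-\sigma_0\|>\omega_\Sigma(C\delta_\eps)\mid Y\big)\le e^{-L^{2d-2}} .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:coef} and Lemma~\ref{lem:decay}, uniformly in $\sigma_0\in\Sigma_m$,
\begin{equation}\label{eq:bR}
\sum_{j>J}\big(\alpha_{0j}^2+\lambda_j^\theta\big)\le C\exp(-cJ^{1/(2d-2)}).
\end{equation}
Choose $C_0$ so that this is at most $\eps^2$ for $J=\lceil C_0L^{2d-2}\rceil$.

Draw $Y$ from \eqref{eq:model} and then $\Lambda$ from the posterior. The difference $\Lambda-\Lt_{\sigma_0}$ is Gaussian with independent coordinates. For $j\le R$, the $j$th coordinate has mean $-(1-w_j)\alpha_{0j}$ and variance $\eps^2(w_j+w_j^2)\le2\min\{\eps^2,\lambda_j^\theta\}$. For $j>R$ it equals $-\alpha_{0j}$.

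If $\theta<1$, then \eqref{eq:coef} gives $\alpha_{0j}^2\le C\lambda_j^\theta$, and therefore $(1-w_j)^2\alpha_{0j}^2\le C\eps^2$. If $\theta=1$, then \eqref{eq:coef} gives $(1-w_j)^2\alpha_{0j}^2\le C\eps^2L^{2\kappa}$, by treating $\lambda_j\ge\eps^2$ and $\lambda_j<\eps^2$ separately. Using these bounds for $j\le J$ and \eqref{eq:bR} for $j>J$, we obtain
\[
\EE\|\Lambda-\Lt_{\sigma_0}\|_{\Hr}^2\le C\delta_\eps^2 .
\]
The covariance is at most $2\eps^2I$. By Gaussian concentration, the norm exceeds its mean by $t$ with probability at most $e^{-t^2/(4\eps^2)}$. The choice $t=2\eps L^{d-1}$ proves \eqref{eq:main1}.

For $\sigma_0\in\Sigma$, \eqref{eq:LS} gives $\|\Lt_{\cR(\Lambda)}-\Lt_{\sigma_0}\|_{\Hr}\le2\|\Lambda-\Lt_{\sigma_0}\|_{\Hr}+\eps$. Now \eqref{eq:main2} follows from the definition of $\omega_\Sigma$.
\end{proof}

\begin{remark}
In the notation of \cite{AAG}, the proof shows that $b_R\le C\exp(-cR^{1/(2d-2)})$ at every truth. Condition \eqref{eq:A1} always holds for the variances $\lambda_j^\theta$ with $\theta<1$, and holds up to the factor $L^{2\kappa}$ for $\theta=1$. If another reconstruction map satisfies (A2) and (A3) with modulus $\omega$, then \eqref{eq:main1} gives it the rate $\omega(C\delta_\eps)$.
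\end{remark}

\begin{corollary}
Let $\alpha>2+d/2$ be an integer and $\Sigma=\{\sigma\in\Sigma_m:\|\sigma\|_{H^\alpha(D)}\le M\}$. In the setting of Theorem~\ref{thm:main}, there are $C,\delta>0$ such that
\[
\sup_{\sigma_0\in\Sigma}\EE_{\sigma_0}\Pi_\sigma\big(\|\sigma-\sigma_0\|_\infty>CL^{-\delta}\mid Y\big)\le e^{-L^{2d-2}} .
\]
\end{corollary}

\begin{proof}
For this class and the supremum norm, \cite[Lemma 7]{AN} states that $\omega_\Sigma(t)\le C|\log t|^{-\delta}$ for small $t$. Apply \eqref{eq:main2}.
\end{proof}

\subsection{Credible regions}

Fix $\gamma\in(0,1/2)$. Let $\hat\Lambda$ be the posterior mean. Let $C^\Lambda_\eps(Y)$ be the closed ball about $\hat\Lambda$ with posterior probability $1-\gamma$, and let $r_\eps$ be its radius. Define
\[
C_\eps^\sigma(Y)=\{\sigma\in\Sigma:\ \|\Lt_\sigma-\hat\Lambda\|_{\Hr}\le d_\Sigma(\hat\Lambda)+2r_\eps+\eps\}.
\]
It is known from linear problems that sufficiently diffuse Gaussian priors yield coverage \cite{KVZ}. Theorem~\ref{thm:dom} shows that every $\theta<1$ is diffuse enough.

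\begin{theorem}[Credible regions for EIT]\label{thm:cred}
Let $\theta<1$ and $R\ge C_0L^{2d-2}$.
\begin{enumerate}
\item[\textnormal{(i)}] \textbf{Credibility:} $\Pi_\sigma(C^\sigma_\eps(Y)\mid Y)\ge1-\gamma$.
\item[\textnormal{(ii)}] \textbf{Coverage:} $\liminf_{\eps\to0}\inf_{\sigma_0\in\Sigma_m}P_{\sigma_0}(\Lt_{\sigma_0}\in C_\eps^\Lambda(Y))\ge1-\gamma$.
\item[\textnormal{(iii)}] \textbf{Diameter:} $r_\eps\le C\eps L^{d-1}$. If $\sigma_0\in\Sigma$, then on the event in \textnormal{(ii)} the set $C^\sigma_\eps(Y)$ contains $\sigma_0$ and has diameter at most $\omega_\Sigma(6r_\eps+2\eps)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:LS}, $\cR$ maps $C_\eps^\Lambda(Y)$ into $C_\eps^\sigma(Y)$. This gives (i). Markov's inequality gives $r_\eps^2\le\gamma^{-1}\eps^2\sum w_j\le C\eps^2L^{2d-2}$. On the event in (ii) we have $d_\Sigma(\hat\Lambda)\le r_\eps$, and the rest of (iii) follows.

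For (ii), put $b_j=(1-w_j)\alpha_{0j}/\eps$, and let the $Z_j$ be independent standard normal variables. By \eqref{eq:post}, $r_\eps^2/\eps^2$ is the $(1-\gamma)$-quantile of $\sum_{j\le R}w_jZ_j^2$. This sum has mean $\mu=\sum w_j$ and variance $s^2=2\sum w_j^2$. By \eqref{eq:bR}, $\|\hat\Lambda-\Lt_{\sigma_0}\|_{\Hr}^2/\eps^2$ is stochastically bounded by
\[
1+\sum_{j\le R}(w_jZ_j-b_j)^2 .
\]
By \eqref{eq:coef}, $\alpha_{0j}^2\le\lambda_j^\theta$ for all $j\ge j_0$, where $j_0$ does not depend on $\sigma_0$. For these $j$ we have $b_j^2\le w_j(1-w_j)$, and the remaining $b_j$ are bounded. The last display therefore has mean at most $\mu+C$. Its variance is $\sum(2w_j^4+4w_j^2b_j^2)\le s^2+C$.

By \eqref{eq:coef} and Proposition~\ref{prop:rank} below, infinitely many $\lambda_j$ are positive. Hence $\sum w_j^4\to\infty$, and both variances tend to infinity uniformly in $\sigma_0$. Each summand has third absolute central moment at most $C$ times its variance, so the Berry--Esseen theorem applies uniformly to both sums. The first gives $r_\eps^2/\eps^2=\mu+(z_\gamma+o(1))s$, where $z_\gamma>0$ is the upper $\gamma$-quantile of $N(0,1)$. The second then gives coverage at least $1-\gamma-o(1)$.
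\end{proof}

\section{Optimality of the contraction rate}\label{sec:opt}

Fix an integer $k\ge1$, a ball $B_0=B(x_0,r_0)\subset D_0$ and $\eta\in(0,1-m]$. Let $X(B_0)$ be the space of real $C^k$ functions on $\RR^d$ that vanish outside $B_0$, with norm $\max_{|\gamma|\le k}\|\partial^\gamma h\|_\infty$. Put
\[
\mathcal U=\{1+h:\ h\in X(B_0),\ \|h\|_{C^k}\le\eta\}\subset\Sigma_m .
\]

\begin{theorem}[Minimax lower bound]\label{thm:lower}
There is $c>0$ such that every data-dependent probability measure $\mathsf Q(\cdot\mid Y)$ on $\Hr$ satisfies
\[
\inf_{\sigma_0\in\mathcal U}\EE_{\sigma_0}\mathsf Q\big(\|\Lambda-\Lt_{\sigma_0}\|_{\Hr}\le c\,\eps L^{d-1}\mid Y\big)\le e^{-cL^{2d-2}} .
\]
This applies in particular to every posterior and every estimator.
\end{theorem}

\subsection{Reduction to a rank estimate}

Write $\Lt'_\sigma$ for the derivative of the forward map. Thus $\langle\Lt_\sigma'[\varphi]f,g\rangle=\int\varphi\,\nabla u^\sigma_f\cdot\nabla u_g^\sigma$, where $u_f^\sigma$ is the $\sigma$-harmonic extension of $f$.

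\begin{proposition}\label{prop:rank}
For every $n\ge1$ there are $\sigma_n\in1+X(B_0)$ and $p=\lceil cn^{2d-2}\rceil$ functions $\varphi_i\in X(B_0)$ such that
\[
\|\sigma_n-1\|_{C^k}\le\eta/2,\qquad\|\varphi_i\|_{C^k}\le e^{Cn},
\]
and $\Lt'_{\sigma_n}[\varphi_1],\dots,\Lt'_{\sigma_n}[\varphi_p]$ are orthonormal in $\Hr$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $n=\lfloor c_1L\rfloor$, and set $\sigma_\xi=\sigma_n+\frac\eps8\sum\xi_i\varphi_i$ for $\xi\in\{\pm1\}^p$. For small $c_1$, the perturbation has $C^k$ norm at most $\eps^{2/3}$. Hence $\sigma_\xi\in\mathcal U$, and
\[
\Big\|\Lt_{\sigma_\xi}-\Lt_{\sigma_n}-\frac\eps8\sum\xi_i\Lt'_{\sigma_n}[\varphi_i]\Big\|_{\Hr}\le C\eps^{4/3}\le\frac\eps{32}.
\]
By the Varshamov--Gilbert bound, there is a set $\mathcal I$ of at least $e^{p/8}$ sign vectors with pairwise Hamming distance at least $p/4$. The balls $\mathcal O_\xi$ of radius $\eps\sqrt p/32$ about $\Lt_{\sigma_\xi}$, $\xi\in\mathcal I$, are then disjoint.

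The likelihood ratio of $\sigma_\xi$ to $\sigma_n$ has second moment $\exp(\|\Lt_{\sigma_\xi}-\Lt_{\sigma_n}\|_{\Hr}^2/\eps^2)\le e^{p/16}$. Two applications of Cauchy--Schwarz give
\[
\frac1{|\mathcal I|}\sum_\xi\EE_{\sigma_\xi}\mathsf Q(\mathcal O_\xi\mid Y)\le\frac{e^{p/32}}{|\mathcal I|}\sum_\xi\big(\EE_{\sigma_n}\mathsf Q(\mathcal O_\xi\mid Y)\big)^{1/2}\le\frac{e^{p/32}}{|\mathcal I|^{1/2}}\le e^{-p/32}.\qedhere
\]
\end{proof}

The rest of the section proves Proposition~\ref{prop:rank}. We assume $d\ge3$ until the last subsection.

\subsection{Invisible inclusions}

Let $B_Q$ be the ball of radius $Q$ about $0$. Put $B=B_1$ and $X=X(B)$, and write $\|\cdot\|_{B_Q}$ for the $L^2(B_Q)$ norm. Suppose $\|h\|_X\le1/2$, and let $u$ be harmonic with finite energy in $B$. Let $w_h[u]\in\dot H^1(\RR^d)$ solve $\nabla\cdot((1+h)\nabla w)=-\nabla\cdot(h\nabla u)$, and put
\[
E_hu=\nabla(u+w_h[u]),\qquad M_h(u,v)=\int hE_hu\cdot\nabla v .
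\]
Testing the equations shows that $M_h$ is symmetric and that
\begin{equation}\label{eq:energy}
\begin{gathered}
\|\nabla w_h[u]\|_{L^2}\le2\|h\|_\infty\|\nabla u\|_B,\qquad
\|E_{h'}u-E_hu\|_B\le4\|h'-h\|_\infty\|\nabla u\|_B,\\
M_{h'}(u,v)-M_h(u,v)=\int(h'-h)E_{h'}u\cdot E_hv .
\end{gathered}
\end{equation}
In particular $|M_h(u,v)|\le\|\nabla u\|_B\|\nabla v\|_B$.

Let $V_n$ be the span of the homogeneous harmonic polynomials of degrees $1,\dots,n$, so that $\dim V_n\asymp n^{d-1}$. Choose a homogeneous basis $(e_a)$ with orthonormal gradients in $L^2(B)$. Let $\Pi_nu$ be the part of $u$ in $V_n$. Orthogonality gives, for $Q\ge1$,
\begin{equation}\label{eq:tail}
\|\nabla(u-\Pi_nu)\|_B\le Q^{-n-d/2}\|\nabla u\|_{B_Q}.
\end{equation}

Let $\cS_n$ be the space of symmetric matrices indexed by this basis, with the Frobenius norm. Put $\sM_n(h)=(M_h(e_a,e_b))\in\cS_n$. By \eqref{eq:energy}, the derivative $\sM_n'$ is Lipschitz with constant $16\dim V_n$. Its adjoint sends $T\in\cS_n$ to
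\[
q_h[T]=\sum T_{ab}\,E_he_a\cdot E_he_b\in X^* .
\]
We write $\|\cdot\|_*$ for the norm of $X^*$, which is dominated by the $L^1(B)$ norm.

Call $h$ \emph{$n$-invisible} if $\sM_n(h)=0$. This is the vanishing of generalized polarization tensors introduced in \cite{AKLL}; see \cite{SD} for the existence of layered radial examples. Invisible perturbations for point electrodes were constructed from independent products of gradients in \cite{CHS}. Here we need invisibility together with a quantitative lower bound for $q_h$.

We shall often use the following consequence of the Bernstein--Walsh and Markov inequalities, which we call \emph{norm equivalence}. Consider polynomials of degree at most $n$ in a fixed number of variables. The largest coefficient, the $L^2$ or $C^k$ norm on a fixed real ball, and the supremum on a fixed complex ball are all comparable up to factors $e^{Cn}$. The same holds for the dual $C^k$ norm, as one sees by testing a polynomial against itself times a cutoff.

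The next lemma is a quantitative form of Graves' theorem \cite{Gr}.

\begin{lemma}\label{lem:graves}
Let $\mathsf F$ map the closed ball of radius $1/2$ in a Banach space into a Euclidean space, and let $\mathsf F'$ be Lipschitz with constant $K\ge1$. Suppose that $\|h_0\|\le1/4$ and that $|T|\le\Xi\|\mathsf F'(h_0)^*T\|$ for all $T$, where $\Xi\ge1$. If $|y-\mathsf F(h_0)|\le(16K\Xi^2)^{-1}$, then there is $h$ such that
\[
\mathsf F(h)=y,\qquad\|h-h_0\|\le4\Xi|y-\mathsf F(h_0)|,\qquad|T|\le2\Xi\|\mathsf F'(h)^*T\|\ \text{ for all }T .
\]
\end{lemma}

\begin{proof}
By duality, each $z$ has a preimage under $\mathsf F'(h_0)$ of norm at most $2\Xi|z|$. Let $h_{i+1}-h_i$ be such a preimage of $y-\mathsf F(h_i)$. Within distance $4\Xi|y-\mathsf F(h_0)|$ of $h_0$ we have $\|\mathsf F'-\mathsf F'(h_0)\|\le1/(4\Xi)$. So the residual is at least halved at each step, and the iterates converge within that distance. The same bound gives the last assertion.
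\end{proof}

Small copies of an invisible inclusion interact only weakly with their surroundings.

\begin{lemma}\label{lem:glue}
Let $\Omega$ be $\RR^d$ or $D$, and let $Q\ge8$. Suppose that $1/2\le\sigma_0\le3/2$, and that $\sigma_0=1$ on finitely many disjoint balls $B(x_c,Qt)\subset\Omega$. Let $h$ be $n$-invisible, and put $\sigma=\sigma_0+\sum_ch((\cdot-x_c)/t)$. Let $u$ be $\sigma_0$-harmonic and let $\tilde u$ be $\sigma$-harmonic, with $\tilde u-u\in\dot H_0^1(\Omega)$. Write $u_c=u(x_c+t\,\cdot)$ and $\tilde u_c=\tilde u(x_c+t\,\cdot)$. Then
\[
\sum_c\|\nabla\tilde u_c-E_hu_c\|_B^2\le C(d)\sum_c\mu_c^2,\qquad
\mu_c=\|\nabla(u_c-\Pi_nu_c)\|_B+(4/Q)^n\|\nabla u_c\|_B .
\]
\end{lemma}

\begin{proof}
By scaling we may take $t=1$. Put $w_c=w_h[u_c]$, and let $\mathcal G_x$ be the Newtonian kernel with pole $x$. For $|x|>1$, invisibility gives
\[
-w_c(x)=M_h(u_c,\mathcal G_x)=M_h(u_c-\Pi_nu_c,\mathcal G_x)+M_h(\Pi_nu_c,\mathcal G_x-\Pi_n\mathcal G_x).
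\]
For $Q/2\le|x|\le Q$, apply \eqref{eq:tail} on $B_{Q/4}$ to $\mathcal G_x$ and to its $x$-derivatives. This yields $|w_c|+|\nabla w_c|\le CQ^{1-d}\mu_c$. The $H^1$ norm of $w_c$ on this shell is therefore at most $C\mu_c$.

Let $\zeta\in C_c^\infty(B_Q)$ equal $1$ on $B_{Q/2}$, with $|\nabla\zeta|\le C/Q$. Put $z=u+\sum_c(\zeta w_c)(\cdot-x_c)$. For a test function $\varphi$, let $\varphi_c$ be $\varphi(x_c+\cdot)$ minus its mean over $B_Q$. Testing the equation of $w_c$ with $\zeta\varphi_c$ gives
\[
\int\sigma\nabla z\cdot\nabla\varphi=\sum_c\int\big(w_c\nabla\varphi_c-\varphi_c\nabla w_c\big)\cdot\nabla\zeta .
\]
By Poincar\'e's inequality and the disjointness of the balls, the right side is at most $C(\sum\mu_c^2)^{1/2}\|\nabla\varphi\|_{L^2}$. Now take $\varphi=z-\tilde u$.
\end{proof}

We next construct a radial inclusion that is invisible from outside but produces multipoles in the shell $\cA=\{1/4<|x|<3/4\}$. Let $\cK u(x)=|x|^{2-d}u(x/|x|^2)$ be the Kelvin transform.

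\begin{lemma}\label{lem:radial}
Let $1\le s\le N$ and $0<\beta\le e^{-CN}$. Put $b_j=\beta$ for $j\le s$ and $b_j=0$ for $j>s$. There is a radial $g\in X$ that vanishes on $\cA$, has $\|g\|_X\le e^{C'N}\beta\le1/2$, and has the following property. For every homogeneous harmonic polynomial $u$ of degree $j\in[1,N]$,
\[
w_g[u]=0\ \text{ outside }B,\qquad u+w_g[u]=a_j(u+b_j\cK u)\ \text{ in }\cA,
\]
where $|a_j-1|\le e^{C'N}\beta\le1/2$. The constants depend only on $d$ and $k$.
\end{lemma}

\begin{proof}
For radial $g$, separation of variables shows that $u+w_g[u]$ is $u$ times a radial function. Outside a centred ball containing the support, $w_g[u]=b_j(g)\cK u$. Green's formula gives
\[
b_j(g)=-\frac j{2j+d-2}\,\frac{M_g(u,u)}{\|\nabla u\|_B^2},\qquad
b_j'(0)g=-j\int_0^1g(\varrho)\varrho^{2j+d-3}\,d\varrho .
\]
Let $g_1=g\mathbf 1_{B_{1/4}}$. Consider the map $g\mapsto(b_j(g_1),b_j(g))_{j\le N}$ on the radial functions in $X$ that vanish on $\cA$. Its adjoint derivative at $0$ sends $(t_j,t_j')$ to the density
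\[
-\sum j\,t_j'\varrho^{2j+d-3}\ \text{ on }(3/4,1),\qquad-\sum j(t_j+t_j')\varrho^{2j+d-3}\ \text{ on }(0,1/4).
\]
By norm equivalence, Lemma~\ref{lem:graves} applies with $\Xi=e^{CN}$. It gives $g$ with $b_j(g_1)=b_j$ and $b_j(g)=0$.

In $B_{3/4}$, the functions $u+w_g[u]$ and $u+w_{g_1}[u]$ solve the same equation and have proportional boundary values. They are therefore proportional, with a factor $a_j$. The bound on $a_j-1$ follows from \eqref{eq:energy} and $\|\nabla u\|_{B_{3/4}}\ge e^{-CN}\|\nabla u\|_B$.
\end{proof}

Given disjoint balls $B(y_i,\ell)\subset B$, we form the background
\begin{equation}\label{eq:bg}
h_0=\sum_ig((\cdot-y_i)/\ell).
\end{equation}
For $u\in V_N$, each term scatters nothing outside its own ball. Hence $w_{h_0}[u]$ is exactly the sum of the individual scattered fields. It has compact support, so $M_{h_0}(u,v)=-\int\nabla w_{h_0}[u]\cdot\nabla v=0$ for $v\in V_N$. Thus $h_0$ is $N$-invisible.

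Identify $T\in\cS_N$ with the polynomial $T(x,x')=\sum T_{ab}e_a(x)e_b(x')$. Let $T^i_{jl}$ be the part of $T(y_i+\ell x,y_i+\ell x')$ of bidegree $(j,l)$. Put
\[
U_a^i(x)=(e_a+w_{h_0}[e_a])(y_i+\ell x),\qquad\Phi^i(x,x')=\sum T_{ab}U_a^i(x)U_b^i(x').
\]
On $\cA\times\cA$, up to harmonic functions of $x$ alone or of $x'$ alone,
\begin{equation}\label{eq:Phi}
\Phi^i=\sum_{1\le j,l\le N}a_ja_l\,(1+b_j\cK_x)(1+b_l\cK_{x'})\,T^i_{jl}.
\end{equation}

\subsection{A multiscale induction}

Put $k_1=10k+1$. Let $\mathsf P(n,\tau)$ be the statement that there is an $n$-invisible $h$ with
\[
\|h\|_X\le e^{-k_1\tau},\qquad\|T\|\le e^{\tau n}\|q_h[T]\|_*\quad\text{for all }T\in\cS_n .
\]

\begin{lemma}\label{lem:base}
For each fixed $n\ge k_1+2$, the statement $\mathsf P(n,\tau)$ holds for all sufficiently large $\tau$.
\end{lemma}

\begin{proof}
Put $Z_y[T](x)=\Delta_x\big(|x|^{-d}\,x\cdot\nabla_1T(y,y+x)\big)$, where $\nabla_1$ acts on the first argument. We claim that if $T\ne0$ and $q_0[T]=0$, then $Z_y[T]$ is not a polynomial for some $y\in B_{1/2}$.

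Since $q_0[T]=\frac12\Delta(T(x,x))$, the function $T(x,x)$ is harmonic. Subtract $\frac12T(x,x)+\frac12T(x',x')$ from $T$. This does not change $Z_y[T]$. The new polynomial is non-zero, symmetric, harmonic in each variable, and zero on the diagonal. By symmetry, its order of vanishing $p$ along the diagonal is at least $2$.

For a suitable $y\in B_{1/2}$, the lowest homogeneous part of $T(y+x,y+x')$ is therefore $P(x-x')$, where $P\ne0$ is harmonic and homogeneous of degree $p$. The lowest homogeneous part of $Z_y[T]$ is a non-zero multiple of
\[
\Delta(|x|^{-d}P)=-d(2p-2)|x|^{-d-2}P .
\]
This is not a polynomial, because on the unit sphere $P$ is orthogonal to all polynomials of lower degree. The claim follows.

Since $\cS_n$ has finite dimension, finitely many points $y_i$ suffice for all $T$. Use them in \eqref{eq:bg}, with $N=n$, $s=1$ and a small fixed $\ell$. By \eqref{eq:energy}, $q_{h_0}[T]=q_0[T]+O(\beta\|T\|)$ in $L^1(B)$. By \eqref{eq:Phi}, for $x\in\cA$,
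\[
\ell^2q_{h_0}[T](y_i+\ell x)=\tfrac12\Delta\big(\Phi^i(x,x)\big)=\beta\ell^{d+2}Z_{y_i}[T](\ell x)+O(\beta^2\|T\|)
\]
modulo polynomials of degree at most $2n$. The claim and the equivalence of norms in finite dimensions give
\[
\|T\|\le C_n\beta^{-1}\|q_{h_0}[T]\|_*+C_n\beta\|T\| .
\]
Take $\beta=e^{-(k_1+1)\tau}$ with $\tau$ large.
\end{proof}

\begin{lemma}\label{lem:step}
Let $n$ be a multiple of $80$ with $n\ge n_0:=80(k_1+10d+10k)$. There is $\tau_0=\tau_0(d,k)$ such that $\mathsf P(n,2\tau)$ implies $\mathsf P(4n,\tau)$ for all $\tau\ge\tau_0$.
\end{lemma}

\begin{proof}
Put $N=4n$ and $s=n/80$. In this proof, $\lesssim$ denotes an inequality up to a factor $e^{Cn}$, where $C$ depends only on $d$ and $k$. We place small copies of the inclusion from $\mathsf P(n,2\tau)$ in the shells of \eqref{eq:bg}. They measure derivatives of $\Phi^i$ on the diagonal, and these derivatives determine $T$.

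\emph{Step 1: choice of the background.}
Let $(y_i)$ be a finite $\delta_0$-net in $B_{1/2}$. Let $f$ be a polynomial of degree at most $N=320s$. By Cauchy's estimate and norm equivalence, on $B(y_i,\delta_0)$ it differs from its Taylor polynomial of degree $s-1$ by at most $\delta_0^se^{CN}\sup_{B_{1/2}}|f|$. Fix $\delta_0=\delta_0(d)$ so that $\delta_0^se^{CN}\le1/2$. The Taylor polynomials at the $y_i$ then control $\sup_{B_{1/2}}|f|$.

Fix $\ell=\ell(d)$ so that the balls $B(y_i,\ell)\subset B$ are disjoint. Applying the preceding estimate to the entries of $\nabla_x\nabla_{x'}T(\cdot,x')$, for $x'\in B$, gives
\begin{equation}\label{eq:s1}
\|T\|\lesssim\max_i\ \max_{1\le j\le s,\ 1\le l\le N}|T^i_{jl}|,
\end{equation}
where $|\cdot|$ denotes the largest coefficient. Take $\beta=e^{-k_1\tau-C_1n}$, with $C_1$ so large that Lemma~\ref{lem:radial} applies and $\|h_0\|_X\le\frac13e^{-k_1\tau}$.

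\emph{Step 2: recovery from the diagonal.}
Let $\cA'=\{3/8\le|x|\le5/8\}$ and
\[
J^i_p(x)=\max_{1\le|\gamma|,|\gamma'|\le p}\frac{|\partial_x^\gamma\partial_{x'}^{\gamma'}\Phi^i(x,x)|}{\gamma!\,\gamma'!}.
\]
We show that
\begin{equation}\label{eq:s2}
\beta|T_{jl}^i|\lesssim\sup_{\cA'}J_{2s}^i\qquad(1\le j\le s,\ 1\le l\le N).
\end{equation}
Let $\cE=x\cdot\nabla$. For a unit vector $\omega$, let
\[
\mathcal Z=\cK(\omega\cdot\nabla)\cK=|x|^2\omega\cdot\nabla-2(\omega\cdot x)\cE-(d-2)\,\omega\cdot x .
\]
Define the differential operators
\[
\mathcal P=\cE\prod_{\iota=1}^s(\cE+\iota+d-2),\qquad
\mathcal L=\mathcal Z^j\,\cE\prod_{1\le\iota\le s,\ \iota\ne j}(\cE+\iota+d-2).
\]
Both annihilate constants. If $u_\iota$ is a homogeneous harmonic polynomial of degree $\iota$, then $\cE\cK u_\iota=-(\iota+d-2)\cK u_\iota$. Hence, for $1\le\iota\le s$ and $l\ge1$,
\[
\mathcal P\cK u_\iota=0,\qquad\mathcal Pu_l=\pi_lu_l,\qquad\mathcal L\cK u_\iota=\delta_{\iota j}\,\varpi_j\,u_j(\omega)\,|x|^{2-d}.
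\]
Here $\pi_l\ge(s+1)!$ and $|\varpi_j|\ge j!\,(s-j)!\,j!\ge8^{-s}(s+j)!$. Also, $\mathcal L$ preserves polynomials and raises their degree by at most $s$. So \eqref{eq:Phi} gives
\begin{equation}\label{eq:LP}
(\mathcal L_x\mathcal P_{x'}\Phi^i)(x,x)=\mathcal Q(x)+\beta a_j\varpi_j|x|^{2-d}\sum_la_l\pi_l\,T^i_{jl}(\omega,x),
\end{equation}
where $\mathcal Q$ is a polynomial of degree at most $3N$.

Each of $\mathcal L$ and $\mathcal P$ is a product of $p$ first-order operators, with $s\le p\le2s$. On bounded complex sets, their first-order coefficients are $O(1)$ and their zeroth-order coefficients are $O(s)$. Apply Cauchy's estimate on $p$ nested polydiscs. It shows that such a product, applied to $(\cdot-x)^\gamma$ with $|\gamma|\le p$ and evaluated at $x$, is at most $(Cp)^p\lesssim p!$. The left side of \eqref{eq:LP} is therefore $\lesssim(s+j)!\,(s+1)!\,J^i_{2s}(x)$.

Put $x=\varrho z$ with $|z|=1$. Integrate \eqref{eq:LP} against a normalized spherical harmonic $\mathcal Y(z)$ of degree $l$, and multiply by $\varrho^{d-2-l}$. The homogeneous parts of $\mathcal Q$ of degree below $l$ integrate to zero, so $\mathcal Q$ contributes a polynomial in $\varrho$ divisible by $\varrho^{d-2}$. Since $d\ge3$, the result is a polynomial in $\varrho$, of degree at most $3N+d$, with constant term
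\[
\beta a_ja_l\varpi_j\pi_l\int_{|z|=1}T^i_{jl}(\omega,z)\mathcal Y(z)\,dz .
\]
Norm equivalence on $[3/8,5/8]$ bounds this term by the left side of \eqref{eq:LP}, up to $e^{Cn}$. Dividing by $\varpi_j\pi_l$ cancels the factorials. As $\omega$ and $\mathcal Y$ are arbitrary, \eqref{eq:s2} follows.

\emph{Step 3: sampling.}
Let $\delta=e^{-\tau}$, and let $(z_c)$ be a maximal $\delta$-separated subset of $\cA'$. The $U_a^i$ are harmonic with bounded energy in $\cA$. So for $|\gamma|,|\gamma'|\ge1$, the Taylor coefficients of $\Phi^i$ at $(z_c,z_c)$ are $\lesssim C^{|\gamma|+|\gamma'|}\|T\|$.

Re-expand this series at $(x,x)$, where $|x-z_c|\le\delta$. A term with $|\gamma|>4s$ or $|\gamma'|>4s$ enters $J^i_{2s}(x)$ with more than $2s$ factors of $x-z_c$. For large $\tau_0$, the sum of these terms is $\lesssim\delta^{2s}\|T\|$. Together with \eqref{eq:s1} and \eqref{eq:s2}, this gives
\begin{equation}\label{eq:s3}
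\|T\|\lesssim e^{k_1\tau}\Big(\max_{i,c}J_{4s}^i(z_c)+e^{-\tau n/40}\|T\|\Big).
\end{equation}

\emph{Step 4: inserting the small copies.}
Let $h$ be given by $\mathsf P(n,2\tau)$. Put $\rho=e^{-10\tau}$, $t=\ell\rho$ and $x_{ic}=y_i+\ell z_c$, and define
\[
h'=h_0+\sum_{i,c}h((\cdot-x_{ic})/t).
\]
The new terms have disjoint supports. Their sum has $C^k$ norm at most $t^{-k}e^{-2k_1\tau}\le\frac13e^{-k_1\tau}$.

Apply Lemma~\ref{lem:glue} with $\sigma_0=1+h_0$, $u=e_a+w_{h_0}[e_a]$ and $Q=\delta/(2\rho)=e^{9\tau}/2$. The rescaled functions are $u_{a,ic}=U_a^i(z_c+\rho\,\cdot)$, and $\sum_{i,c}\|\nabla u_{a,ic}\|_{B_Q}^2\le4t^{2-d}$. The lemma and \eqref{eq:tail} give
\begin{equation}\label{eq:s4}
\sum_{i,c}\Big(\|\nabla\tilde u_{a,ic}-E_h\Pi_nu_{a,ic}\|_B^2+\|\nabla(u_{a,ic}-\Pi_nu_{a,ic})\|_B^2\Big)\lesssim t^{2-d}e^{-18\tau n}.
\end{equation}
Since $h_0$ is $N$-invisible, \eqref{eq:energy} gives
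\[
\sM_N(h')_{ab}=t^{d-2}\sum_{i,c}\int h\,\nabla\tilde u_{a,ic}\cdot\nabla u_{b,ic}.
\]
If we replace the two gradients by $E_h\Pi_nu_{a,ic}$ and $\nabla\Pi_nu_{b,ic}$, every integral vanishes, because $h$ is $n$-invisible. By \eqref{eq:s4} and Cauchy--Schwarz,
\begin{equation}\label{eq:almost}
\|\sM_N(h')\|\lesssim e^{-9\tau n}.
\end{equation}

Let $T^{ic}=\sum T_{ab}\,\Pi_nu_{a,ic}\otimes\Pi_nu_{b,ic}\in\cS_n$. By norm equivalence, $\rho^{8s}J^i_{4s}(z_c)\lesssim\|T^{ic}\|$. By \eqref{eq:s4},
\[
\big\|t^2q_{h'}[T](x_{ic}+t\,\cdot)-q_h[T^{ic}]\big\|_{L^1(B)}\lesssim t^{2-d}e^{-9\tau n}\|T\| .
\]
Rescaling the test functions and using $\mathsf P(n,2\tau)$, we obtain
\[
\rho^{8s}J_{4s}^i(z_c)\lesssim e^{2\tau n}\|q_h[T^{ic}]\|_*\lesssim e^{2\tau n}\rho^{-d-k}\big(\|q_{h'}[T]\|_*+e^{-9\tau n}\|T\|\big).
\]
Now $\rho^{-8s}=e^{\tau n}$, and $e^{k_1\tau}\rho^{-d-k}\le e^{\tau n/80}$ because $n\ge n_0$. Thus \eqref{eq:s3} becomes
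\[
\|T\|\lesssim e^{\tau n/80}\big(e^{3\tau n}\|q_{h'}[T]\|_*+e^{-\tau n/40}\|T\|\big).
\]
For large $\tau_0$ the last term is absorbed, and $\|T\|\le e^{3.5\tau n}\|q_{h'}[T]\|_*$.

\emph{Step 5: exact invisibility.}
By \eqref{eq:almost}, for large $\tau_0$ Lemma~\ref{lem:graves} applies to $\sM_N$ at $h'$, with $\Xi=e^{3.5\tau n}$ and $y=0$. It gives an $N$-invisible $h''$ with $\|h''-h'\|_X\le e^{-5\tau n}\le\frac13e^{-k_1\tau}$ and
\[
\|T\|\le2e^{3.5\tau n}\|q_{h''}[T]\|_*\le e^{\tau N}\|q_{h''}[T]\|_* .
\]
This is $\mathsf P(4n,\tau)$.
\end{proof}

\subsection{Transfer to the domain}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
It suffices to find $\sigma_n$ and a linear map $\Psi:\Hr\to\RR^{p'}$, with $p'\ge cn^{2d-2}$ and $\|\Psi\|\le e^{Cn}$, such that $\Psi\Lt'_{\sigma_n}:X(B_0)\to\RR^{p'}$ has a linear right inverse $S$ with $\|S\|\le e^{Cn}$. Indeed, we then have $\|\Lt'_{\sigma_n}[Sy]\|_{\Hr}\ge e^{-Cn}|y|$. So an orthonormal basis of the range of $\Lt'_{\sigma_n}S$ has preimages of norm at most $e^{Cn}$. By duality, applied to each coordinate vector, $S$ exists once the adjoint of $\Psi\Lt'_{\sigma_n}$ is bounded below by $e^{-Cn}$.

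Let $d\ge3$. Enlarge $\tau_0$ so that Lemma~\ref{lem:base} gives $\mathsf P(n_0,\tau)$ for all $\tau\ge\tau_0$. By Lemma~\ref{lem:step} and induction on $i$, $\mathsf P(4^in_0,\tau)$ holds for all $i\ge0$ and all $\tau\ge\tau_0$. It is enough to treat $n=4^in_0$.

Fix a large $\tau$, independent of $n$, and let $h$ be given by $\mathsf P(n,\tau)$. Put $Q=4e^{3\tau}$, $t=r_0/Q$ and $\sigma_n=1+h((\cdot-x_0)/t)$. Then $\|\sigma_n-1\|_{C^k}\le t^{-k}e^{-k_1\tau}\le\eta/2$. Let $f_a$ be the trace of $e_a((\cdot-x_0)/t)$ on $\partial D$. Let $\Psi\Lambda\in\cS_n$ be the symmetric part of $(t^{2-d}\langle\Lambda f_a,f_b\rangle)$. Then $\|\Psi\|\le e^{Cn}$ and $\dim\cS_n\asymp n^{2d-2}$.

By Lemma~\ref{lem:glue} with $\Omega=D$, the rescaled gradient of $u_{f_a}^{\sigma_n}$ differs from $E_he_a$ by at most $Ce^{-3\tau n}$ in $L^2(B)$. Hence the map $X\ni\varphi\mapsto\Psi\Lt'_{\sigma_n}[\varphi((\cdot-x_0)/t)]$ differs from $\sM_n'(h)$ by at most $C(\dim V_n)e^{-3\tau n}\le\frac12e^{-\tau n}$. Its adjoint is therefore bounded below by $\frac12e^{-\tau n}$. Since $t$ does not depend on $n$, this is the required bound.

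For $d=2$, the linearization at $\sigma_n=1$ suffices, as in \cite{SJ}. In a complex coordinate $z$ centred at $x_0$, and with the bilinear pairing,
\[
\langle\Lt_1'[\varphi]z^j,\bar z^l\rangle=2jl\int\varphi\,z^{j-1}\bar z^{l-1},\qquad1\le j,l\le n .
\]
Let $\Psi\Lambda$ be the Hermitian part of $(\langle\Lambda z^j,\bar z^l\rangle)$, so that $p'=n^2$. The adjoint of $\Psi\Lt_1'$ sends a Hermitian matrix to a real polynomial whose coefficients are the matrix entries multiplied by $2jl$. Norm equivalence bounds it below by $e^{-Cn}$.
\end{proof}

\section{Conclusion}\label{sec:concl}

The covariance of log-Mat\'ern DtN operators controls the operator of every admissible conductivity, up to logarithmic factors. For the prior and posterior of \cite{AAG}, this gives a near-parametric contraction rate without hypotheses relating the truth to the prior. Raising the variances to any power below one gives the rate $\eps(\log(1/\eps))^{d-1}$ and uniformly valid credible balls, and no method improves on this rate for the operator. We have not determined whether the extra factor $L^\kappa$ is necessary for the unmodified prior, and we make no claim about the cost of computing a least-squares reconstruction.

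\end{document}
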